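# Sharp Complexity Exponents for Multi-step Inertial Block Gradient Methods in Unregularized Block Term Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Midas-LL1 method of Liu, Wang and Cui reaches an $\varepsilon$-stationary point of a block term decomposition problem in $\mathcal O(\varepsilon^{-2})$ iterations, provided that its iterates are bounded. We remove this hypothesis for the real, unregularized model with $R$ terms of rank $(L,L,1)$. We consider *admissible* runs, whose stepsizes are limited by the current block Lipschitz constant and whose inertial and sampling errors obey a bound of variance-reduced type.

For $R\ge3$, in every format with $I_1,I_2\ge RL$ and $I_3\ge2$, we construct an open set of hard tensors. On these tensors, every admissible run that approaches the infimum with positive probability has expected mean squared gradient $\Omega(K^{-(R+5)/(3R)})$ over $K$ iterations. The exponent is sharp. With exact gradients, no inertia and a near-optimal start, the method attains it in probability, and almost surely needs $\Theta(\varepsilon^{-6R/(R+5)})$ iterations. Its objective gap is then $\Theta(k^{-1/R})$, whereas alternating least squares achieves $\mathcal O(1/k)$. Over all formats and all $R$, the worst-case complexity exponent of admissible runs with suitable adaptive stepsizes is exactly $6$.

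## 1 Introduction

We study the real rank-$(L,L,1)$ block term approximation problem

$$
\min_A\ f(A)=\tfrac12\|\mathcal T(A)-\mathcal X\|^2,\qquad \mathcal T(A)=\sum_{r=1}^R\mathcal T_r(A),\qquad \mathcal T_r(A)=(A_{1,r}A_{2,r}^\top)\circ A_{3,r}. \tag{1}
$$

Here $\mathcal X\in\mathbb R^{I_1\times I_2\times I_3}$, $A_{1,r}\in\mathbb R^{I_1\times L}$, $A_{2,r}\in\mathbb R^{I_2\times L}$ and $A_{3,r}\in\mathbb R^{I_3}$. The variable $A$ consists of the three blocks $A_n=[A_{n,1},\dots,A_{n,R}]$. The model is due to De Lathauwer [2], and $L=1$ gives the CP decomposition. We measure the progress of a sequence $(A^k)$ by

$$
K_\varepsilon=\inf\{k:\|\nabla f(A^k)\|\le\varepsilon\},\qquad \mathcal G_K=\frac1K\sum_{k<K}\|\nabla f(A^k)\|^2 .
$$

Linearized block methods [3, 4] replace the subproblems of alternating least squares (ALS) by gradient steps. Liu, Wang and Cui [1] combined them with random block selection, variance-reduced estimators [5] and multi-step inertia [6]. For the resulting method, Midas-LL1, their Theorem 2 gives $\mathbb E\,\mathcal G_K=\mathcal O(1/K)$ when there is no regularizer. It relies on their Assumption 1(ii), that the iterates are bounded.

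This assumption can fail for every minimizing sequence. Best CP approximations do not exist on some sets of positive volume [7, 8], and the terms of a minimizing sequence then diverge [9]. Goulart and Comon [10] proved nonexistence on a set of positive volume for block term models. Mohlenkamp [11] studied gradient flow in the slow regions of CP approximation, known as swamps.

General complexity theory does not settle the cost of this divergence. The $\Omega(\varepsilon^{-2})$ bounds in [12, 13] concern classes of objectives with a Lipschitz gradient. The closest result is that of Zhang [14] on Bregman gradient methods. For objectives whose Hessian grows quartically, his worst-case bound has exponent $6$ in our normalization, and he shows tightness with a specially built objective. This does not decide whether the multilinear problem (1) can be as hard, or whether it is hard for more than exceptional data.

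We answer both questions for admissible runs (Definition 1). Our contributions are as follows.

- **(i)** For $R\ge3$, $I_1,I_2\ge RL$ and $I_3\ge2$, we construct an open set of tensors for which all $R$ terms diverge along every minimizing sequence. Near the infimum, $f$ satisfies an approximate Euler identity with an explicit constant (Theorem 1).
- **(ii)** On these tensors, an admissible run that approaches the infimum with positive probability has $\mathbb E\,\mathcal G_K=\Omega(K^{-(R+5)/(3R)})$ (Theorem 2). Thus $\mathcal O(1/K)$ already fails for $3\times3\times2$ tensors. The non-inertial method with exact gradients, started near the infimum, attains this order in probability (Theorem 3). No admissible choice of inertia or estimator improves on it.
- **(iii)** With suitable adaptive stepsizes, $K_\varepsilon=\mathcal O(\varepsilon^{-6})$ almost surely for every tensor. No smaller exponent is valid for all $R$ (Theorem 4 and Corollary 1).
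- **(iv)** On the hard tensors and from a near-optimal start, the non-inertial method has objective gap $\Theta(k^{-1/R})$, while ALS has gap $\mathcal O(1/k)$ (Proposition 2).

Several ideas are borrowed. The link between diverging terms and colliding eigenvalues of a matrix pencil appears in Stegeman [7]. Representing colliding terms by a curve is classical in the theory of border rank [15]. The proof of Theorem 3 adapts the normalized-margin argument of Lyu and Li [16]. The confinement argument in Theorem 4 follows [14]. To our knowledge, the lower bounds and exact rates for (1) are new, even for $L=1$.

Section 2 fixes notation and describes the algorithm. Section 3 constructs the hard tensors, and Section 4 proves the complexity bounds. Section 5 treats ALS, and Section 6 concludes.

## 2 Preliminaries

Norms are Frobenius norms unless marked otherwise. The positive constants $c$ and $C$ may change from line to line, and never depend on $k$, $K$ or $\varepsilon$.

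### 2.1 Block term decomposition with rank-$(L,L,1)$

The function $f$ is quadratic in each block. Its Hessian $Q_n$ in block $n$ satisfies $\langle d,Q_nd\rangle=\|\mathcal T(A+d)-\mathcal T(A)\|^2$ for $d$ supported on that block. Define

$$
\Delta(A)=f(A)-\inf f,\qquad \Lambda(A)=\max_n\|Q_n\|_{\rm op},\qquad \Pi(A)=\max_r\|\mathcal T_r(A)\|,
$$

$$
\omega(A)=\langle\mathcal X-\mathcal T(A),\mathcal T(A)\rangle=-\langle\nabla_nf(A),A_n\rangle\qquad(n=1,2,3).
$$

**Lemma 1.** *The following hold for every $A$.*

1. *If $d$ is supported on one block, then $\Pi(A+d)\le\Pi(A)+\sqrt{\Lambda(A)}\,\|d\|$.*
2. *$\Pi\le\sqrt\Lambda\,\|A\|\le\|A\|^3$ and $c\,\Pi^{4/3}\le\Lambda\le\|A\|^4$.*
3. *$|\omega|\le C\,\Pi^{1/3}\|\nabla f\|$.*

*Proof.* Applying the definition of $\Lambda$ to the part of $d$ in term $r$ gives part 1. Taking $d=A_{n,r}$ gives $\Pi\le\sqrt\Lambda\|A\|$. The inequality $\|\mathcal T(A)\|\le\|A_1\|\|A_2\|\|A_3\|$ gives $\Lambda\le\|A\|^4$.

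Fix $r$ and put $W=A_{1,r}A_{2,r}^\top$. Perturbing each factor of term $r$ in turn shows that $\sqrt\Lambda$ is at least each of
$$\|W\|,\qquad \|A_{1,r}\|_{\rm op}\|A_{3,r}\|,\qquad \|A_{2,r}\|_{\rm op}\|A_{3,r}\|.$$
Their product is at least $\|\mathcal T_r\|^2/\sqrt L$, which completes part 2.

For part 3, let $\omega_r=\langle\mathcal X-\mathcal T,\mathcal T_r\rangle$, so that $|\omega_r|\le\|A_{3,r}\|\|\nabla f\|$. Let $a_i,x_i$ and $b_j,y_j$ be the singular values and left singular vectors of $A_{1,r}$ and $A_{2,r}$. Then $W=\sum_{i,j\le L}w_{ij}x_iy_j^\top$ with $|w_{ij}|\le a_ib_j$.

If $w_{ij}\ne0$, one can change $W$ by $w_{ij}x_iy_j^\top$ through a change in a single factor, of norm $|w_{ij}|/\max(a_i,b_j)\le|w_{ij}|^{1/2}$. Hence $|\omega_r|\le L^2\|W\|^{1/2}\|\nabla f\|$. Finally, $\min(\|A_{3,r}\|,\|W\|^{1/2})\le\|\mathcal T_r\|^{1/3}$, and we sum over $r$. ∎

### 2.2 Stochastic methods with multi-step inertia

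Let $(\mathcal F_k)$ be the filtration of a run, with $\mathcal F_0$ trivial, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Put $d^k=A^{k+1}-A^k$, with $d^k=0$ for $k<0$. At iteration $k$, Midas-LL1 draws a block $n=\xi_k$ uniformly and independently of $\mathcal F_k$. It changes only that block, by

$$
d^k_n=\sum_{i=1}^t\alpha_{k,i}d_n^{k-i}-\eta_k\tilde\nabla_nf(\underline A^k). \tag{2}
$$

The point $\underline A^k$ is obtained by adding $\sum_i\beta_{k,i}d_n^{k-i}$ to block $n$ of $A^k$, and $\tilde\nabla$ is a gradient estimator. The parameters $\eta_k>0$, $\alpha_{k,i}$ and $\beta_{k,i}$ are $\mathcal F_k$-measurable.

We write $\Delta_k,\Lambda_k,\Pi_k$ for values at $A^k$, and set

$$
g^k=\nabla f(A^k),\qquad \rho_k=\|A^k\|,\qquad \bar\rho_k=1+\max_{j\le k}\rho_j,\qquad s_k=\|d^k\|/\sqrt{\eta_k}.
$$

Define the total error $e^k$ by $d^k_{\xi_k}=-\eta_k(g^k_{\xi_k}+e^k)$.

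**Definition 1.** A nonnegative random sequence $(z_k)$ has *gain* $\theta>0$ if there are $\tau\in(0,1)$ and an adapted sequence $\Gamma_k\ge0$ such that

$$
\mathbb E_k[z_k^2+\Gamma_{k+1}]\le(1-\tau)\Gamma_k+\theta^2\,\mathbb E_ks_k^2<\infty. \tag{3}
$$

A run is *admissible* if there are constants $\bar\eta,\ell,\theta$ with $\theta+\ell/2<1$ such that $\eta_k\le\bar\eta$, $\eta_k\Lambda_k\le\ell$, and $\sqrt{\eta_k}\|e^k\|$ has gain $\theta$.

This is a version of the framework of [1, 5] in which the Lipschitz constant may grow.

For the SAGA estimator [17], write $f$ for each mode $n$ as the average of the rescaled losses $f_{n,j}$ of the mode-$n$ fibers. A table $y_{n,j}$ is initialized to $\nabla_nf_{n,j}(A^0)$. The estimator is the mean of the mode-$n$ table plus the mean of $\nabla_nf_{n,j}(\underline A^k)-y_{n,j}$ over a uniform minibatch. The sampled entries are then overwritten by $\nabla_nf_{n,j}(\underline A^k)$.

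**Proposition 1.** *The following runs are admissible, with $\Gamma_0=0$ and with constants independent of $A^0$.*

1. *Exact gradients, with $\eta_k=\min\{\bar\eta,\ell/\Lambda_k\}$ and $|\alpha_{k,i}|+\ell|\beta_{k,i}|\le\theta_i\sqrt{\eta_k/\eta_{k-i}}$ for $i\le k$, where $\sum_i\theta_i+\ell/2<1$.*
2. *SAGA, with $|\alpha_{k,i}|\le\alpha_i$, $\sum_i\alpha_i<1$, $|\beta_{k,i}|\le1$ and $\eta_k=\kappa\bar\rho_k^{-4}$. Here $\kappa>0$ is sufficiently small in terms of the problem, $t$ and the $\alpha_i$.*

*Proof.* We use three rules.

(a) The sequence $s_{k-i}$ has every gain greater than $1$. Take $\Gamma_k=\sum_{j=1}^i(1-\tau)^{j-i-1}s_{k-j}^2$ with $\tau$ small.

(b) Gains add, since $(z+z')^2\le(\theta+\theta')(z^2/\theta+z'^2/\theta')$.

(c) Suppose that $D_k\ge0$ is adapted, that $x_k$ and $x_k'$ have gains $\theta$ and $\theta'$, and that
$$\mathbb E_kz_k^2\le D_k+\mathbb E_kx_k^2,\qquad \mathbb E_kD_{k+1}\le(1-q)D_k+\mathbb E_kx_k'^2 .$$
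Then $z_k$ has every gain greater than $(\theta^2+\theta'^2/q)^{1/2}$. Take $\Gamma=\Gamma^x+M(D+\Gamma^{x'})$ with $M>1/q$.

Let $z_k=\sqrt{\eta_k}\|\tilde\nabla_{\xi_k}f(\underline A^k)-\nabla_{\xi_k}f(\underline A^k)\|$. By (2),

$$
\sqrt{\eta_k}\|e^k\|\le\sum_i(|\alpha_{k,i}|+\ell|\beta_{k,i}|)\sqrt{\eta_{k-i}/\eta_k}\;s_{k-i}+z_k. \tag{4}
$$

Part 1 follows from (a) and (b).

In part 2 we may take $\ell=\kappa$, and the constants below do not depend on $\kappa\le1$. The component gradients are polynomials of degree five. On a ball of radius $C\bar\rho_k$ they are bounded by $C\bar\rho_k^5$ and are $C\bar\rho_k^4$-Lipschitz. Induction in (2) gives $\|d^k\|\le C\kappa\bar\rho_k$, and hence $1\le\eta_{k-i}/\eta_k\le1+C\kappa$ for $i\le t$. Set

$$
D_k=2\eta_k\sum_n\operatorname{avg}_j\|\nabla_nf_{n,j}(A^k)-y^k_{n,j}\|^2,\qquad x_k=C\kappa\sum_{i=0}^ts_{k-i}.
$$

Bounding the variance by the second moment gives $\mathbb E_kz_k^2\le D_k+\mathbb E_kx_k^2$. Each table entry is refreshed with probability at least some fixed $q>0$. Young's inequality therefore gives $\mathbb E_kD_{k+1}\le(1+q)(1-q)D_k+\mathbb E_kx_k^2$. By (c), $z_k$ has gain $C\kappa$. The right side of (4) thus has gain $\sum_i\alpha_i+C\kappa$, which suffices for small $\kappa$. ∎

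**Remark 1.** Part 2 covers the inertial parameters in the experiments of [1], where $t=3$, $\alpha\le0.3$ and $\beta\le0.8$.

Unregularized runs with constant parameters that satisfy the hypotheses of [1, Lemma 2] are also admissible. Let $\gamma_{\rm vr}$ be the variance constant called $\gamma$ there, and let $\ell$ be $\eta$ times their Lipschitz constant. Their parameter condition implies
$$\textstyle\sum_i\alpha_i+\ell\,(2+6t\sum_i\beta_i^2)+(t+1)\eta\gamma_{\rm vr}<1.$$
Rules (a)–(c) give every gain greater than $\sum_i\alpha_i+\ell\sum_i\beta_i+(t+1)\eta\gamma_{\rm vr}$. It remains to use $\sum_i\beta_i\le1+t\sum_i\beta_i^2$.

## 3 An open set of tensors with $R$ colliding terms

Assume $R\ge3$, $m:=RL\le\min(I_1,I_2)$ and $I_3\ge2$. We represent the $R$ terms as values of one polynomial curve at $R$ nodes. These coordinates remain regular when the nodes collide.

Let $\mathcal C$ be the affine space of triples $\gamma=(U,V,w)$ of polynomials in $z$ of degree less than $R$, with values in $\mathbb R^{I_1\times L}$, $\mathbb R^{I_2\times L}$ and $\mathbb R^{I_3}$, such that:

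- the top $L\times L$ block of $U(z)$ is $I_L$;
- $w_1(z)=1$, and $w_2(z)-z$ is constant.

Let $\mathcal P$ be the affine space of monic polynomials of degree $R$ with no $z^{R-1}$ term. Throughout, $\lambda\in\mathbb R^R$ has zero sum, and $p_\lambda=\prod_r(z-\lambda_r)\in\mathcal P$.

For a polynomial $h$, let $[h]_p$ be the coefficient of $z^{R-1}$ in $h\bmod p$. This is a polynomial function of the coefficients of $h$ and $p$. For distinct nodes, Lagrange interpolation gives

$$
[h]_{p_\lambda}=\sum_r h(\lambda_r)/p_\lambda'(\lambda_r). \tag{5}
$$

Define $\Theta(\gamma,p)=[\,UV^\top\circ w\,]_p$. By (5) and continuity, every $\Theta(\gamma,p_\lambda)$ lies in the closure of the range of $\mathcal T$.

Write $U=\hat Uu$ and $V=\hat Vv$, where
$$u(z)=(1,z,\dots,z^{R-1})^\top\otimes I_L,\qquad v(z)=(z^{R-1},\dots,z,1)^\top\otimes I_L .$$
Let $J_p$ be the block companion matrix defined by $zu\equiv J_pu \pmod p$. The matrix $B_p=[uv^\top]_p$ is lower triangular with unit diagonal. The frontal slices of $\mathcal S=\Theta(\gamma,p)$ are

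$$
S_j=\hat U\,w_j(J_p)\,B_p\,\hat V^\top. \tag{6}
$$

Let $\gamma^0$ have $w=(1,z,0,\dots,0)$, with $\hat U$ and $\hat V$ equal to $I_m$ padded by zero rows. Put $\mathcal S^0=\Theta(\gamma^0,z^R)$. Up to zero padding, its slices are $I_m$ and the nilpotent block shift $J=J_{z^R}$.

A superscript $\square$ denotes the leading $m\times m$ submatrix. For any tensor $\mathcal S$ with $S_1^\square$ invertible, set

$$
M_j=S_j^\square(S_1^\square)^{-1},\qquad N=M_2-\frac{\operatorname{tr}M_2}{m}I_m,\qquad \nu(\mathcal S)=\operatorname{tr}N^2 .
$$

Let $E=(I_L,0,\dots,0)$, and let $Z$ be the matrix with block rows $E,EN,\dots,EN^{R-1}$. Let $\Omega$ be the open set on which $S_1^\square$ and $Z$ are invertible. Both equal $I_m$ at $\mathcal S^0$.

**Lemma 2.**

1. *There is a smooth map $\Xi:\Omega\to\mathcal C\times\mathcal P$ with $\Xi(\Theta(\gamma,p))=(\gamma,p)$ whenever $\Theta(\gamma,p)\in\Omega$. If moreover $p=p_\lambda$, then $\nu(\Theta(\gamma,p))=L\|\lambda\|^2$.*
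2. *If $\mathcal T(A)\in\Omega$, there are $\gamma\in\mathcal C$, distinct nodes $\lambda_r$ with zero sum, $L\times L$ matrices $G_{1,r},G_{2,r}$ and scalars $G_{3,r}$ such that*

$$
\begin{gathered}
A_{1,r}=U(\lambda_r)G_{1,r},\qquad A_{2,r}=V(\lambda_r)G_{2,r},\qquad A_{3,r}=w(\lambda_r)G_{3,r},\\
G_{3,r}G_{1,r}G_{2,r}^\top=I_L/p_\lambda'(\lambda_r).
\end{gathered}\tag{7}
$$

*In particular, $\mathcal T(A)=\Theta(\gamma,p_\lambda)$ and $\nu(\mathcal T(A))>0$.*

*Proof.* Suppose that $\mathcal S=\Theta(\gamma,p)\in\Omega$. By (6), $\hat U^\square$ is invertible and $M_j=\hat U^\square w_j(J_p)(\hat U^\square)^{-1}$. Since $\operatorname{tr}J_p=0$, we get $N=\hat U^\square J_p(\hat U^\square)^{-1}$. This gives the formula for $\nu$.

The normalization of $U$ says that $E\hat U^\square=E$. For $i<R$, the matrix $EJ_p^i$ is block row $i+1$ of $I_m$. Hence $Z\hat U^\square=I_m$, and

$$
J_p=ZNZ^{-1},\qquad w_j(J_p)=ZM_jZ^{-1},
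$$
$$
\hat U=S_1(:,1{:}m)\,(S_1^\square)^{-1}Z^{-1},\qquad \hat V^\top=B_p^{-1}Z\,S_1(1{:}m,:).
$$

The last block row of $J_p$ determines $p$, and the first block row of $w_j(J_p)$ lists the coefficients of $w_j$. Reading each free coefficient from a fixed entry of these formulas defines $\Xi$ on all of $\Omega$.

Now suppose that $\mathcal T(A)\in\Omega$, and let $G_{3,r}$ be the first entry of $A_{3,r}$. Then $S_1^\square=A_1^\square\operatorname{diag}(G_{3,r}I_L)(A_2^\square)^\top$. So $A_1^\square$ is invertible and $G_{3,r}\neq0$.

Let the $\lambda_r$ be the second entries of the vectors $A_{3,r}/G_{3,r}$, minus their mean. Then $NA_1^\square=A_1^\square\operatorname{diag}(\lambda_rI_L)$. With $G_{1,r}$ the top $L\times L$ block of $A_{1,r}$, it follows that
$$ZA_1^\square=[\,u(\lambda_1)G_{1,1},\dots,u(\lambda_R)G_{1,R}\,].$$
This matrix is invertible, so the nodes are distinct and each $G_{1,r}$ is invertible. Define $G_{2,r}$ by the last equation in (7), and $U,V,w$ by interpolation. Uniqueness of interpolation gives $\gamma\in\mathcal C$. The final assertions follow from (5) and part 1. ∎

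**Theorem 1.** *Let $R\ge3$, $I_1,I_2\ge RL$ and $I_3\ge2$. There are a nonempty open set $\mathcal U\subset\mathbb R^{I_1\times I_2\times I_3}$ and $\delta>0$ with the following property. For $\mathcal X\in\mathcal U$, the infimum in (1) is not attained, and every $A$ with $\Delta(A)\le\delta$ satisfies*

$$
\Pi\ \ge\ \min_r\|\mathcal T_r\|\ \ge\ c\,\Delta^{-(R-1)/2}, \tag{8}
$$
$$
|(R-1)\omega-2\Delta|\ \le\ C\sqrt\Delta\,\|A\|\,\|\nabla f\|, \tag{9}
$$
$$
\Delta\ \le\ C\big(\Pi^{1/3}+\sqrt\Delta\,\|A\|\big)\|\nabla f\|\ \le\ C'\|A\|\,\|\nabla f\|. \tag{10}
$$

*Proof.* **Step 1: one tensor.** Fix a closed ball $\mathcal B\subset\Omega$ centred at $\mathcal S^0$, and note that $\nu(\mathcal S^0)=0$. Taylor's theorem inside $\mathcal B$ and Cauchy–Schwarz outside it give, for every $\mathcal S$,
$$\langle\nabla\nu(\mathcal S^0),\mathcal S-\mathcal S^0\rangle\ge\nu(\mathcal S)\mathbf 1_{\mathcal B}(\mathcal S)-C_0\|\mathcal S-\mathcal S^0\|^2 .$$
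Put $\mu=1/(4C_0)$ and $\mathcal X^0=\mathcal S^0-\mu\nabla\nu(\mathcal S^0)$. Explicitly, the nonzero slices of $\mathcal X^0$ are $I_m+2\mu(J^\top)^2$ and $J-2\mu J^\top$, padded by zeros. Then

$$
\tfrac12\|\mathcal S-\mathcal X^0\|^2-\tfrac12\|\mathcal S^0-\mathcal X^0\|^2\ \ge\ \tfrac14\|\mathcal S-\mathcal S^0\|^2+\mu\,\nu(\mathcal S)\mathbf 1_{\mathcal B}(\mathcal S). \tag{11}
$$

For $y=(\gamma,\lambda)$, define the polynomial $F_{\mathcal X}(y)=\frac12\|\Theta(\gamma,p_\lambda)-\mathcal X\|^2$. Let $y^0=(\gamma^0,0)$. The map $\Xi$ is Lipschitz on $\mathcal B$, so (11) and Lemma 2 give
$$F_{\mathcal X^0}(y)-F_{\mathcal X^0}(y^0)\ge c\|y-y^0\|^2$$
near $y^0$. Thus $y^0$ is a local minimizer with positive definite Hessian.

**Step 2: the collision persists.** Choose a small closed ball $\mathcal Y$ centred at $y^0$, and then a small neighbourhood $\mathcal U$ of $\mathcal X^0$. We can arrange that:

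- for $\mathcal X\in\mathcal U$, the function $F_{\mathcal X}$ is uniformly strongly convex on $\mathcal Y$ and has an interior minimizer $y^*=(\gamma^*,\lambda^*)$;
- on $\mathcal Y$, all singular values of $U(\lambda_r)$, $V(\lambda_r)$ and $w(\lambda_r)$ are at least $1/2$.

Both $\mathcal Y$ and $F_{\mathcal X}$ are invariant under permutations of the nodes. By uniqueness, all entries of $\lambda^*$ are equal, so $\lambda^*=0$.

We have $\inf f\le F_{\mathcal X}(y)$ for every $y$. Since $\nu>0$ at model tensors in $\mathcal B$, (11) implies
$$\Delta(A)\ge f(A)-F_{\mathcal X}(y^0)\ge\tfrac14\|\mathcal T(A)-\mathcal S^0\|^2-\|\mathcal X-\mathcal X^0\|\,\|\mathcal T(A)-\mathcal S^0\|.$$
Hence $\Delta(A)\le\delta$ forces $\|\mathcal T(A)-\mathcal S^0\|\le4\|\mathcal X-\mathcal X^0\|+2\sqrt\delta$.

For small $\mathcal U$ and $\delta$, every such $A$ has $\mathcal T(A)\in\mathcal B$. By Lemma 2, its coordinates $y$ in (7) lie in $\mathcal Y$. Therefore $\inf f=F_{\mathcal X}(y^*)$, and

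$$
\Delta(A)=F_{\mathcal X}(y)-F_{\mathcal X}(y^*)\asymp\|\gamma-\gamma^*\|^2+\|\lambda\|^2. \tag{12}
$$

The nodes are distinct, so $\Delta(A)>0$. By (7), $\|\mathcal T_r\|\ge c/|p_\lambda'(\lambda_r)|\ge c\|\lambda\|^{1-R}$. Together with (12), this proves (8).

**Step 3: the Euler identity.** Consider the path $y+x(y-y^*)$. Since $\lambda^*=0$, it multiplies every node by $1+x$ and every $p_\lambda'(\lambda_r)$ by $(1+x)^{R-1}$.

Write $\gamma^*=(U^*,V^*,w^*)$. Put $\dot U(z)=U(z)-U^*(z)+zU'(z)$, and define $\dot V$ and $\dot w$ in the same way. Let
$$\dot A_{1,r}=\dot U(\lambda_r)G_{1,r},\qquad \dot A_{2,r}=\dot V(\lambda_r)G_{2,r},\qquad \dot A_{3,r}=\dot w(\lambda_r)G_{3,r}.$$
We have $\|G_{n,r}\|\le2\|A_{n,r}\|$, so (12) gives $\|\dot A\|\le C\sqrt\Delta\|A\|$. Differentiating $F_{\mathcal X}$ along the path at $x=0$, using (5), yields

$$
\langle\nabla F_{\mathcal X}(y),y-y^*\rangle=(R-1)\,\omega(A)+\langle\nabla f(A),\dot A\rangle. \tag{13}
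$$

By convexity, the left side is at least $\Delta$. With Lemma 1, this proves (10). By Taylor expansion at $y^*$, the left side also equals $2\Delta+\mathcal O(\Delta^{3/2})$. Since (10) gives $\Delta^{3/2}\le C\sqrt\Delta\|A\|\|\nabla f\|$, we obtain (9). ∎

## 4 Convergence analysis

For an admissible run, define
$$\Psi_k=\Delta_k+\frac{\Gamma_k}{2\theta},\qquad \sigma_k^2=\mathbb E_ks_k^2+\Gamma_k,\qquad \Sigma=\sum_{k\ge0}\big(s_k^2+\eta_k\|g^k\|^2\big).$$

**Lemma 3.** *For every tensor and every admissible run,*

$$
\mathbb E_k\Psi_{k+1}\le\Psi_k-b\sigma_k^2,\qquad \eta_k\|g^k\|^2\le12\sigma_k^2, \tag{14}
$$

*where $b=\min\{1-\theta-\ell/2,\ \tau/(2\theta)\}$. Hence $\mathbb E\Sigma\le13\Psi_0/b$, and $\Psi_k$ and $\Delta_k$ converge almost surely to the same limit.*

*Proof.* The block quadratic expansion and Young's inequality give
$$\Delta_{k+1}-\Delta_k\le-\Big(1-\frac\ell2\Big)s_k^2-\langle e^k,d^k_{\xi_k}\rangle\le-\Big(1-\frac{\ell+\theta}2\Big)s_k^2+\frac{\eta_k\|e^k\|^2}{2\theta}.$$
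Together with (3), this proves the first inequality. For the second,
$$\eta_k\|g^k\|^2=3\,\mathbb E_k\eta_k\|g^k_{\xi_k}\|^2\le6\,\mathbb E_k[s_k^2+\eta_k\|e^k\|^2]\le12\sigma_k^2 .$$
Summing gives $\mathbb E\sum_k\sigma_k^2\le\Psi_0/b$, so $\Gamma_k\to0$ almost surely. The nonnegative supermartingale $\Psi_k$ converges. ∎

### 4.1 Lower bounds for all admissible runs

Fix $\mathcal X\in\mathcal U$. A run could conceivably make its gradient small by unbalancing the factors, so that $\|A\|$ is large while $\Pi$ is moderate. The next lemma excludes this.

**Lemma 4.** *There is $\delta_1\in(0,\delta]$, depending only on the problem and on $\bar\eta,\ell,\theta,\tau$, with the following property. For an admissible run, let $\mathcal E=\{\lim_k\Delta_k<\delta_1\}$. For every $q>0$ there are $k_0$ and $c>0$ such that, for every deterministic nondecreasing sequence $P_k\ge1$, the following holds on $\mathcal E$ outside an event of probability at most $q$:*

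$$
\|g^k\|\ge c\,P_k^{-\frac{R+5}{3(R-1)}}\quad\text{for all }k\ge k_0\text{ such that }\Pi_j\le P_j\text{ for every }j\le k .
$$

*Proof.* The constants $\delta_1$ and $M$ are fixed below. Choose $k_0$ so that
$$\mathbb P\Big(\mathcal E\cap\Big\{\sup_{k\ge k_0}\Psi_k\ge\delta_1\Big\}\Big)\le q/2 .$$
Let $\zeta$ be the first $k\ge k_0$ with $\Psi_k\ge\delta_1$ or $\Pi_k>P_k$. Put
$$x_k=\rho_k+MP_k^{1/3},\qquad Y_k=P_k^{-1/3}\sqrt{\Psi_k}\,x_k .$$
Since $P_{k+1}\ge P_k$, we have $P_k^{1/3}Y_{k+1}\le\sqrt{\Psi_{k+1}}(x_k+\sqrt{\eta_k}s_k)$. Conditional Cauchy–Schwarz and (14) give

$$
\begin{aligned}
P_k^{1/3}\,\mathbb E_kY_{k+1}&\le\sqrt{\Psi_k-b\sigma_k^2}\,\big(x_k+\sqrt{\eta_k}\sigma_k\big)\\
&\le P_k^{1/3}Y_k+\frac{\sigma_k}{\sqrt{\Psi_k}}\Big(\sqrt{\eta_k}\,\Psi_k-\frac b2\sigma_kx_k\Big).
\end{aligned}
$$

For $k_0\le k<\zeta$, use (10), (14) and $\Gamma_k\le\sqrt{2\theta\delta}\,\sigma_k$ to obtain
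$$\sqrt{\eta_k}\,\Psi_k\le C_1\big(P_k^{1/3}+\sqrt{\delta_1}\,\rho_k\big)\sigma_k .$$
Here $C_1$ is independent of $\delta_1$, $M$, $A^0$ and $(P_k)$. Take $M=2C_1/b$ and $\delta_1=\min\{\delta,M^{-2}\}$. Then $(Y_{k\wedge\zeta})_{k\ge k_0}$ is a nonnegative supermartingale.

Its initial mean is at most $C_2=\sqrt{\Psi_0}\,\big((\mathbb E\rho_{k_0}^2)^{1/2}+M\big)$, which is finite and independent of $(P_k)$. By the maximal inequality, it stays below $2C_2/q$ outside an event of probability at most $q/2$.

On the remaining part of $\mathcal E$, each index $k$ in the statement has $k<\zeta$ and $\sqrt{\Delta_k}\rho_k\le CP_k^{1/3}$. Now (8) and (10) give
$$cP_k^{-2/(R-1)}\le\Delta_k\le CP_k^{1/3}\|g^k\| .\qquad∎$$

The event $\mathcal E$ contains the event $f(A^k)\to\inf f$. It also contains $\{\sup_k\Psi_k<\delta_1\}$, which has probability at least $1-\Psi_0/\delta_1$.

**Theorem 2.** *Let $\mathcal X\in\mathcal U$, and consider an admissible run from any initial point.*

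1. *Almost surely on $\mathcal E$,*
$$\liminf_k k^{\frac1{R-1}}\Delta_k>0,\qquad \liminf_k k^{\frac{R+5}{6(R-1)}}\|g^k\|>0 .$$
2. *For every $q>0$ there is $c>0$ such that, for all large $K$,*
$$\mathbb P\Big(\mathcal E\cap\big\{\mathcal G_K<cK^{-\frac{R+5}{3R}}\big\}\Big)\le3q .$$

*In particular, $\mathbb E\,\mathcal G_K=\Omega(K^{-(R+5)/(3R)})$ whenever $\mathbb P(\mathcal E)>0$.*

*Proof.* Choose $\Sigma_0$ with $\mathbb P(\Sigma>\Sigma_0)\le q$. Lemma 1 gives

$$
\Pi_{k+1}\le\Pi_k+\sqrt\ell\,s_k . \tag{15}
$$

On $\{\Sigma\le\Sigma_0\}$ we therefore have $\Pi_k\le P_k:=1+\Pi_0+\sqrt{\ell\Sigma_0k}$ for all $k$. Apply (8) and Lemma 4, and let $q\to0$. This proves part 1.

For part 2, we show that small gradients force $\Pi_k$ to grow more slowly than this. Young's inequality gives $s_k^2\le\eta_k\|g^k\|^2/(1-\theta)+\eta_k\|e^k\|^2/\theta$. Combined with (3), it yields

$$
\theta(1-\theta)\,\mathbb E_ks_k^2+\mathbb E_k\Gamma_{k+1}\le(1-\tau)\Gamma_k+C\eta_k\|g^k\|^2. \tag{16}
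$$

Let $\pi_k=M_0+\Pi_k$, where $M_0$ is so large that $(1-\tau)(1+\sqrt{\ell\Sigma_0}/M_0)^{4/3}\le1$. Admissibility and Lemma 1 give $\eta_k\pi_k^{4/3}\le C$.

Put $H=K^{(2R-5)/(3R)}\ge1$. Let $\chi_k$ be the indicator of the $\mathcal F_k$-measurable event
$$\sum_{j<k}s_j^2\le\Sigma_0\quad\text{and}\quad\sum_{j\le k}\|g^j\|^2\le H .$$
By (15), $\chi_k\pi_k$ is bounded for each $k$, and $(1-\tau)\chi_k\pi_k^{4/3}\le\chi_{k-1}\pi_{k-1}^{4/3}$. Multiply (16) by $\chi_k\pi_k^{4/3}$, take expectations and sum. The terms in $\Gamma$ telescope, leaving
$$\mathbb E\sum_k\chi_k\pi_k^{4/3}s_k^2\le C\big(\pi_0^{4/3}\Gamma_0+H\big)\le CH .$$

Outside an event of probability at most $2q$, this sum is at most $CH/q$ and $\Sigma\le\Sigma_0$. If $K\mathcal G_K>H$, the desired bound holds. Otherwise $\chi_k=1$ for all $k<K$. By (15), $\pi_{k+1}^{5/3}\le\pi_k^{5/3}+C\pi_k^{2/3}s_k$. Cauchy–Schwarz then gives
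$$\max_{k\le K}\Pi_k\le C(KH)^{3/10}=CK^{\frac{R-1}{2R}}.$$

Apply Lemma 4 with the constant sequence $P_k=CK^{(R-1)/(2R)}$. On $\mathcal E$, outside a further event of probability at most $q$, we obtain $\|g^k\|\ge cK^{-(R+5)/(6R)}$ for $k_0\le k<K$. This proves part 2 for $K\ge2k_0$. ∎

### 4.2 Exact rates without inertia

**Theorem 3.** *Let $\mathcal X\in\mathcal U$ and $\Delta(A^0)\le\delta$. Run (2) with exact gradients, no inertia and $\eta_k=\ell/\Lambda_k$, where $0<\ell\le1$. Almost surely, with constants that may depend on the sample path,*

$$
\Delta_k\asymp k^{-\frac1R},\qquad \|A^k\|\asymp k^{\frac{R-1}{6R}},\qquad K_\varepsilon\asymp\varepsilon^{-\frac{6R}{R+5}}
$$

*as $k\to\infty$ and $\varepsilon\to0$. The run is admissible, and $K^{(R+5)/(3R)}\mathcal G_K$ is bounded in probability.*

*Proof.* We omit the index $k$ where possible. A step in block $n$ gives

$$
\Delta_k-\Delta_{k+1}=\eta\big\langle g_n,(I-\tfrac\eta2Q_n)g_n\big\rangle\ge\tfrac12\eta\|g_n\|^2=\tfrac12s_k^2 . \tag{17}
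$$

Thus Theorem 1 applies at every iterate. By (8) and Lemma 1, $\Lambda_k$ is bounded below. Since $e^k=0$, the run is admissible. Put $D=\Delta_k-\mathbb E_k\Delta_{k+1}$, so that $D\ge\eta\|g\|^2/6$.

**Step 1: the size of the factors.** Let $a=6/(R-1)$. We show that $\Delta_k\rho_k^a$ stays bounded.

We have $(I-\frac\eta2Q_n)^{-1}\preceq I+\eta Q_n$ and $\langle A_n,Q_nA_n\rangle=\|\mathcal T\|^2\le C$. Applying Cauchy–Schwarz to $\omega=-\langle g_n,A_n\rangle$ gives
$$D\ge\frac\eta3\sum_n\frac{\omega^2}{\|A_n\|^2+\eta\|\mathcal T\|^2}\ge\frac{3\eta\omega^2}{\rho^2+C\eta}.$$
Lemma 1 and (8) give $\eta/\rho^2\le\Pi^{-2}\le C\Delta$. Hence $3\eta\omega^2/\rho^2\le D(1+C\Delta)$.

Next, $\mathbb E_k\rho_{k+1}^2=\rho^2+2\eta\omega+\eta^2\|g\|^2/3$. By (9), $|a\Delta-3\omega|\le C\sqrt\Delta\rho\|g\|$, and also $|\omega|\le\rho\|g\|$. Concavity of the logarithm now gives

$$
\begin{aligned}
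a\,\mathbb E_k\log\frac{\rho_{k+1}}{\rho_k}&\le\frac{a\eta\omega}{\rho^2}+\frac{a\eta^2\|g\|^2}{6\rho^2}\\
&\le\frac{3\eta\omega^2}{\rho^2\Delta}+\frac{C\eta\|g\|^2}{\sqrt\Delta}\ \le\ \frac D\Delta+\frac{C_3D}{\sqrt\Delta}.
\end{aligned}
$$

Concavity also gives $\mathbb E_k\log\Delta_{k+1}\le\log\Delta-D/\Delta$ and $\mathbb E_k\sqrt{\Delta_{k+1}}\le\sqrt\Delta-D/(2\sqrt\Delta)$. Therefore
$$\log(\Delta_k\rho_k^a)+2C_3\sqrt{\Delta_k}$$
is a supermartingale. It is integrable because each $A^k$ takes finitely many values. It is bounded below by (8) and $\Pi\le\rho^3$, so it converges almost surely. With (8) and Lemma 1, this gives

$$
\rho_k\asymp\Delta_k^{-(R-1)/6},\qquad \Pi_k\asymp\rho_k^3,\qquad \eta_k\asymp\rho_k^{-4}. \tag{18}
$$

**Step 2: the objective gap.** Call step $k$ *good* if $\|g^k_{\xi_k}\|^2\ge\|g^k\|^2/3$. This has conditional probability at least $1/3$. By the strong law for bounded martingale differences, at least $K/4$ of the first $K$ steps are good for all large $K$.

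At a good step, (17), (10) and (18) give
$$\Delta_k-\Delta_{k+1}\ge c\Delta_k^2\rho_k^{-6}\ge c\Delta_k^{R+1}.$$
So the nondecreasing sequence $\Delta_k^{-R}$ grows by at least a constant at each good step. Hence $\Delta_k\le Ck^{-1/R}$.

By (17) and Cauchy–Schwarz,
$$\sum_{2^i\le k<2^{i+1}}s_k\le(2^{i+1}\Delta_{2^i})^{1/2}\le C\,2^{i(R-1)/(2R)}.$$
Then (15) gives $\Pi_k\le Ck^{(R-1)/(2R)}$, and (8) gives $\Delta_k\ge ck^{-1/R}$. The rate for $\rho_k$ follows from (18).

**Step 3: the gradients.** By (10), $\|g^k\|\ge c\Delta_k/\rho_k\ge c(k+1)^{-(R+5)/(6R)}$. In the other direction, $1/\eta_k\le Ck^{2(R-1)/(3R)}$ for $k\ge1$. Summing (17) over dyadic intervals, and using $R\ge3$, gives
$$\sum_{k<K}\|g^k_{\xi_k}\|^2\le CK^{(2R-5)/(3R)}.$$
One of the good steps therefore has $\|g^k\|^2\le CK^{-(R+5)/(3R)}$. This proves the rate for $K_\varepsilon$.

Finally, let $\chi_k$ indicate that $\Delta_j\le Mj^{-1/R}$ and $1/\eta_j\le Mj^{2(R-1)/(3R)}$ for all $1\le j\le k$. The probability that all $\chi_k$ equal $1$ tends to $1$ as $M\to\infty$. Since $\|g\|^2\le6D/\eta$,
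$$\mathbb E\sum_{2^i\le k<2^{i+1}}\chi_k\|g^k\|^2\le CM\,2^{\frac{2i(R-1)}{3R}}\,\mathbb E[\chi_{2^i}\Delta_{2^i}]\le CM^2\,2^{\frac{i(2R-5)}{3R}},$$
with deterministic $C$. Summing over $i$ and applying Markov's inequality proves the last assertion. ∎

### 4.3 The worst-case exponent

**Theorem 4.** *Let the tensor, its format and the initial point be arbitrary. An admissible run with $\eta_k\ge\kappa\bar\rho_k^{-4}$ for some $\kappa>0$ satisfies*
$$K_\varepsilon\le\frac{\Sigma}{\kappa\varepsilon^2}\Big(\bar\rho_0+\frac\Sigma\varepsilon\Big)^4,\qquad\text{where}\quad\mathbb E\Sigma\le\frac{13\Psi_0}b .$$
*If $\eta_k=\kappa\bar\rho_k^{-4}$, then also $\mathcal G_K=\mathcal O(K^{-1/3})$ almost surely.*

*Proof.* Suppose that $\|g^k\|>\varepsilon$ for all $k<K$. Then $\sum_{k<K}\eta_k\le\Sigma/\varepsilon^2$, and Cauchy–Schwarz gives $\sum_{k<K}\|d^k\|\le\Sigma/\varepsilon$. Each of these $K$ stepsizes is therefore at least $\kappa(\bar\rho_0+\Sigma/\varepsilon)^{-4}$. This proves the first claim.

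If $\eta_k=\kappa\bar\rho_k^{-4}$, then $\bar\rho_{k+1}\le\bar\rho_k+\sqrt\kappa s_k\bar\rho_k^{-2}$. So $\bar\rho_{k+1}^3\le\bar\rho_k^3+C(s_k+s_k^3)$, and $\bar\rho_K^3=\mathcal O(\sqrt K)$. Hence $K\mathcal G_K\le\Sigma/\eta_K=\mathcal O(K^{2/3})$. ∎

**Corollary 1.** *Both methods in Proposition 1 have $K_\varepsilon=\mathcal O(\varepsilon^{-6})$ almost surely on every instance of (1). If $\mathcal X\in\mathcal U$ and $A^0$ lies in the nonempty open set $\{\Delta<\delta_1/2\}$, then with probability at least $1/2$,*
$$K_\varepsilon=\Omega\big(\varepsilon^{-6+36/(R+5)}\big).$$
*Thus $6$ is the smallest exponent valid for all formats and all $R$.*

*Proof.* Since $\Lambda_k\le\rho_k^4$, Theorem 4 applies to both methods. For the lower bound, the event $\{\sup_k\Psi_k<\delta_1\}\subset\mathcal E$ has probability at least $1/2$. On this event no iterate is exactly stationary, by (10). Part 1 of Theorem 2 then gives the exponent $6(R-1)/(R+5)=6-36/(R+5)$. ∎

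**Remark 2.** Enforcing boundedness with a large ball moves this cost into the constants. Impose $\|A_n\|\le B$, which is allowed in [1]. Use exact projected steps without inertia, with constant $\eta\le B^{-4}$, from a fixed $A^0$ with $\Delta(A^0)\le\delta$. Then $f$ decreases and $\sum_k\|d^k\|^2\le2\eta\delta$.

By (8) and (10), $\|\nabla f\|>\varepsilon:=cB^{-(R+5)/(R-1)}$ as long as $\|A^k\|<B$. As $B\to\infty$, reaching this accuracy therefore takes
$$\Omega(B^2/\eta)=\Omega\big(\eta^{-1}\varepsilon^{-2+12/(R+5)}\big)$$
iterations. So no bound $C\eta^{-1}\varepsilon^{-p}$ with $p<2$ and $C$ independent of $B$ holds for all $R$.

## 5 Comparison with alternating least squares

ALS faces the same diverging terms, but its objective gap obeys a bound whose exponent does not depend on $R$.

**Proposition 2.** *Let $\mathcal X\in\mathcal U$ and $\Delta(A^0)\le\delta$. After $k$ sweeps of cyclic ALS, $\Delta\le C/k$.*

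*Proof.* With the notation of Step 3 in the proof of Theorem 1, define
$$\mathcal D_1=[(\dot U-(R-1)U)V^\top\circ w]_p,\qquad \mathcal D_2=[U\dot V^\top\circ w]_p,\qquad \mathcal D_3=[UV^\top\circ\dot w]_p .$$
These are polynomial in $(\gamma,p)$. Substituting $(\gamma,p)=\Xi(\mathcal S)$ makes $\psi_n(\mathcal S)=\langle\mathcal S-\mathcal X,\mathcal D_n\rangle$ a Lipschitz function on $\mathcal B$.

Let $\mathcal S=\mathcal T(A)$ with $\Delta(A)\le\delta$. By (13), $\sum_n\psi_n(\mathcal S)\ge\Delta(A)$. By (5) and (7), $\mathcal D_n$ is the value of $\mathcal T$ after replacing only block $n$ of $A$. Hence $\psi_n(\mathcal S)=0$ whenever $\nabla_nf(A)=0$.

Let $\mathcal S^{(0)},\dots,\mathcal S^{(3)}$ be the fitted tensors during one sweep, and let $\Delta$ and $\Delta^+$ be the gaps before and after it. All four tensors lie in $\mathcal B$, because ALS is monotone. Each update is an orthogonal projection, so $\psi_n(\mathcal S^{(n)})=0$ and $\sum_n\|\mathcal S^{(n)}-\mathcal S^{(n-1)}\|^2=2(\Delta-\Delta^+)$. Therefore
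$$\Delta\le\sum_n\big|\psi_n(\mathcal S^{(0)})-\psi_n(\mathcal S^{(n)})\big|\le C\sqrt{\Delta-\Delta^+}.$$
It follows that $1/\Delta^+\ge1/\Delta+c$. ∎

From such a start, an objective gap of $\varepsilon$ costs ALS $\mathcal O(\varepsilon^{-1})$ sweeps. It costs the method of Theorem 3 $\Theta(\varepsilon^{-R})$ iterations. By Theorem 2, it costs every admissible run $\Omega(\varepsilon^{-(R-1)})$ iterations almost surely.

## 6 Conclusion

For the unregularized rank-$(L,L,1)$ model, the $\mathcal O(\varepsilon^{-2})$ guarantee of Midas-LL1 cannot be extended to unbounded iterates. The worst-case exponent for admissible runs with suitable adaptive stepsizes is $6$, and it is approached on open sets of tensors. On these sets, the best admissible order of the mean squared gradient is $K^{-(R+5)/(3R)}$, and it is attained without inertia.

The results do not cover nonnegativity constraints, plain SGD, or inertia and stepsizes outside the admissible range. For fixed $R$ and general admissible runs, our lower bound on $\mathcal G_K$ is sharp, but our lower bound on $K_\varepsilon$ has exponent only $6(R-1)/(R+5)$. We have not shown that it can be raised to the value $6R/(R+5)$ of Theorem 3.
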